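# Towards Optimal Upload Scheduling in Federated Learning: Asymptotically Tight Competitive Ratios Under a Common Deadline

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much of a training round's reward must a server lose because it cannot foresee the devices that are still computing? We study this question for the one-round scheduling problem of Zhang, Yue, and Zhang. Devices with additive rewards become ready online, share one preemptible uplink, and count only if they finish uploading by a common deadline. Let Δ and κ bound the ratio between the largest and smallest upload latency and reward per unit latency, respectively. Let the online uplink be 1+ε times as fast as the offline one, and suppose that Λ = min{Δ, κ, 1+1/ε} is finite and known. We prove that, as Λ → ∞, the optimal deterministic competitive ratio is (1+o(1)) log_φ Λ / ln ln Λ, where φ is the golden ratio. The optimal randomized ratio against an oblivious adversary is Θ(log log Λ). In contrast, scheduling by reward earning rate has ratio at least Δ/(2+2ε) whenever κ > 1. Finally, for unrestricted latencies and rewards, a fourfold faster uplink lets a deterministic scheduler always match the offline optimum. The factor four is optimal for deterministic non-preemptive schedulers, and deterministic preemptive ones need a factor of at least two.**

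***Index Terms*—Competitive analysis, device scheduling, federated learning, lower bounds, resource augmentation.**

## I. Introduction

In federated learning (FL) at the wireless edge, devices finish their local computation at different moments and then compete for one uplink. Zhang, Yue, and Zhang [1] model a round as follows. A device reports a scalar reward when it finishes computing, and the server tries to maximize the total reward of the uploads completed within the round's time budget. Their scheduler gives the link preemptively to the device with the largest reward per unit of upload time. They note that this rule is optimal for a linear relaxation, and give no guarantee for the problem itself. This leads to our question: *"How close to the best schedule in hindsight can any online scheduler come?"*

The problem is online preemptive throughput maximization with one special feature: all jobs have the same deadline. For arbitrary deadlines, the known deterministic guarantees are polynomial. The optimal ratio is $(1+\sqrt\kappa)^2$ when reward densities differ by a factor of at most $\kappa$ [2], [3], and $\Theta(\Delta/\log\Delta)$ for integer lengths at most $\Delta$ [4], [5]. A ratio polynomial in $1/\epsilon$ is achievable at speed $1+\epsilon$ [6]. We know of no sharper earlier bounds for a common deadline with arbitrary rewards. We show that the common deadline improves all three dependences exponentially, and we determine exactly the leading term that remains.

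Our contributions are the following, where $\Lambda=\min\{\Delta,\kappa,1+1/\epsilon\}$ and $k=\log_\varphi\Lambda$.

- For all sufficiently large, finite and known $\Lambda$, the optimal deterministic ratio lies between $k/\ln k$ and $k/(\ln k-3\ln\ln k)$ (Theorem 1). The upper bound is achieved in polynomial time by ranking *batches* of devices. The golden ratio enters both bounds through a Fibonacci recurrence.
- Choosing one parameter of the same scheduler at random gives ratio $O(\log\log\Lambda)$. This is optimal up to a constant factor against an oblivious adversary (Theorem 2).
- The rule of [1] has ratio at least $\Delta/(2+2\epsilon)$ for every $\kappa>1$ (Proposition 1).
- For unrestricted latencies and rewards, speed $4$ suffices for a deterministic scheduler to match the offline optimum. Among deterministic schedulers, non-preemptive ones have no finite ratio below speed $4$, and none has ratio $1$ below speed $2$ (Theorem 3).

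Section II gives the model and the scheduler. Sections III and IV treat deterministic and randomized scheduling, and Section V treats faster links. Section VI discusses related work, and Section VII concludes.

## II. Online Upload Scheduling

### A. Problem Formulation

Consider one round of length $T$. We measure time backwards, by the *time left* until the deadline. An instance consists of finitely many devices. Device $m$ *arrives*, that is, finishes computing, when the time left is $h_m\le T$. It then reveals its upload latency $p_m\in(0,h_m]$ and its reward $r_m>0$. Devices that cannot finish or have no positive reward are ignored. The *reward earning rate* is $v_m=r_m/p_m$. For a set $S$, we write $p(S)$ and $r(S)$ for its total latency and reward.

An online scheduler has a link of speed $s=1+\epsilon\ge1$, which supplies $s$ units of service per unit time. It may divide the service arbitrarily among the arrived devices, and may preempt and resume uploads at no cost. Device $m$ is *delivered* if it receives $p_m$ units by the deadline. Let $\mathrm{ALG}$ be the total reward delivered. Let $\mathrm{OPT}$ be the largest reward deliverable at speed $1$ with the instance known in advance. The case $\epsilon=0$ is problem (11)–(13) of [1].

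All schedules that never idle while work is outstanding finish a given set at the same, earliest possible, moment. Hence we may take the offline schedule to be non-preemptive.

*Assumption 1 (Known spreads):* The scheduler knows $T$, $\epsilon$, and bounds $\Delta,\kappa\in[1,\infty]$ such that $p_m\le\Delta p_{m'}$ and $v_m\le\kappa v_{m'}$ for all devices $m,m'$. Moreover,

$$\Lambda\triangleq\min\{\Delta,\ \kappa,\ 1+1/\epsilon\}<\infty, \tag{1}$$

where $1/0=\infty$.

A scheduler has *competitive ratio* $R$ if $\mathrm{OPT}\le R\,\mathbb E[\mathrm{ALG}]$ on every such instance. Instances do not depend on the scheduler's random choices. Let $R_{\rm det}$ and $R_{\rm rand}$ be the infima of the ratios of deterministic and randomized schedulers. The value of $T$ is immaterial by scaling, so our constructions choose it freely.

### B. Scheduling by Reward Earning Rate

The rule of [1, Algorithm 1] lets an arriving device preempt the current upload whenever its rate $v_m$ is larger. Neither nearly equal rates nor a constant speedup protects this rule.

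*Proposition 1 (Rate-based scheduling):* For $1<\Delta<\infty$, $\kappa>1$ and $s\ge1$, the rule has competitive ratio at least $\Delta/(2s)$.

*Proof:* Let $h_1=\Delta$ and $h_{i+1}=\max\{1,(1-\frac1{2s})h_i\}$, stopping at the first $n$ with $h_n=1$. Put $p_i=h_i$, and choose strictly increasing rates in $[1,1+\delta]$, where $0<\delta\le\kappa-1$.

Each device $i<n$ is preempted after receiving at most $p_i/2$ units, and is not resumed while the time left exceeds $1$. At time left $1$, every device therefore needs at least half of its latency, and only $s$ units of service remain. Thus $\mathrm{ALG}\le2s(1+\delta)$, whereas $\mathrm{OPT}\ge r_1\ge\Delta$. Let $\delta\to0$. □

### C. Index-Based Batch Scheduling

Our scheduler transmits sets of devices, called batches. A device is *pending* if it has arrived and belongs to no completed batch. A nonempty set $S$ of pending devices is *admissible* at time left $u$ if $p(S)\le u$. For a parameter $\gamma\in(0,1/2]$, its *index* is

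$$I(S,u)=r(S)\,\bigl(u-p(S)+\sigma(S)\bigr)^{\gamma},\qquad \sigma(S)=\frac1\Lambda\max_{m\in S}p_m. \tag{2}$$

The second factor favors batches that leave time for later arrivals. The term $\sigma(S)$ keeps the index positive for a batch that leaves none.

> **Algorithm 1: Index-Based Batch Scheduling.**
>
> **Inputs:** $\Lambda$ and $\gamma$. Initially the stored index is $I^\circ=0$.
>
> At every *epoch* (an arrival or a batch completion), with time left $u$:
> 1. If a batch has just been completed, set $I^\circ=0$. Register all new arrivals.
> 2. Find an admissible set $S$ maximizing $I(S,u)$, if one exists.
> 3. If $I(S,u)>I^\circ$, abandon the current batch, if any. Start transmitting $S$ from scratch at full speed, and set $I^\circ=I(S,u)$.

We write $\mathrm{ALG}_\gamma$ for the reward of Algorithm 1. Its analysis gives no credit for work done on abandoned batches.

A *phase* begins when a batch is started while none is in progress, and it ends at the next batch completion. It includes its first moment but not its last. There are finitely many arrivals and every started batch is admissible, so every phase ends by the deadline.

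## III. Competitive Analysis of Deterministic Scheduling

We first show that an offline schedule splits into batches whose spare times grow like Fibonacci numbers. We then charge these batches to the phases of Algorithm 1, and finally give a matching lower bound. Define

$$\beta=\frac{1+\sqrt{5-4\gamma}}2,\qquad C_\gamma=\frac{(4/\gamma)^\gamma}{1-\beta^{-\gamma}}. \tag{3}$$

Then $\beta^2=\beta+1-\gamma$ and $1<\beta<\varphi=(1+\sqrt5)/2$.

*Lemma 1:* If $S$ is admissible at time left $u$, after all events at that moment are processed, then $u$ belongs to a phase. Moreover, $I(S,u)$ is at most the final stored index of that phase.

*Proof:* Let $u'\ge u$ be the most recent epoch. The pending set has not changed since then, so $S$ was admissible at $u'$, and $I(S,u')\ge I(S,u)>0$. After the decision at $u'$, a batch was in progress with stored index at least $I(S,u')$. That batch is still in progress at $u$, and the stored index never decreases within a phase. □

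*Lemma 2 (Fibonacci batching):* Suppose devices $1,\dots,n$ are transmitted in this order at speed $1$ without overlap, and device $i$ starts at time left $u_i$. Then $\{1,\dots,n-1\}$ can be partitioned into consecutive blocks $S_1,\dots,S_q$, with last elements $b_1,\dots,b_q$, such that

$$u_{b_j}-p(S_j)\ \ge\ \frac\gamma2\,\beta^{\,q-j}\,u_n,\qquad j=1,\dots,q. \tag{4}$$

*Proof:* Let $e_i=u_i-p_i$, so that $e_i\ge u_{i+1}$. Call a block $S$ with last element $b$ *good* if $u_b-p(S)\ge\gamma e_b$. Singletons are good. Form the blocks greedily from the left, appending the next device as long as the block stays good.

Let $t_j$ be the start of the first device of $S_j$, and let $t_{q+1}=u_n$. For $j<q$, let $c$ be the first device of $S_{j+1}$. The block $S_j\cup\{c\}$ is not good, and its latency is at most $t_j-e_c$. Hence $t_{j+1}-(t_j-e_c)<\gamma e_c$. Since $e_c\ge t_{j+2}$, we obtain

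$$t_j\ \ge\ t_{j+1}+(1-\gamma)\,t_{j+2}. \tag{5}$$

The inequality $t_j\ge\beta^{q-j}u_n$ holds for $j=q+1$ and $j=q$. By (5) and downward induction, it holds for every $j$. As $S_j$ is good,

$$u_{b_j}-p(S_j)\ge\gamma e_{b_j}\ge\gamma t_{j+1}\ge\gamma\beta^{q-j-1}u_n.$$

Now use $\beta<2$. □

### A. Charging the Offline Reward to Phases

Fix a non-preemptive speed-$1$ schedule of a set $O$ of devices, in which device $m$ starts at time left $u_m\in[p_m,h_m]$. Define the *depth* of $m$ by

$$d_m=\ln\frac{u_m}{u_m-p_m+p_m/\Lambda}\ \in\ [0,\ln\Lambda]. \tag{6}$$

*Proposition 2 (Guarantee of Algorithm 1):* Suppose that Assumption 1 holds and $d_m\le d$ for all $m\in O$. Then

$$r(O)\le\Bigl(2+(2e^d)^\gamma+C_\gamma\Bigr)\mathrm{ALG}_\gamma. \tag{7}$$

If in addition $d_m>d/2>0$ for all $m\in O$, then

$$r(O)\le\Bigl(2+\frac{(2e^d)^\gamma}{1-e^{-\gamma d/2}}\Bigr)\mathrm{ALG}_\gamma. \tag{8}$$

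*Proof:* Members of $O$ that belong to completed batches contribute at most $\mathrm{ALG}_\gamma$. Every other member $m$ stays pending from its arrival onward. Thus $\{m\}$ is admissible at $u_m$, and by Lemma 1 we can assign $m$ to the phase containing $u_m$.

Fix a phase. Let $S^*$ be its completed batch, selected at time left $u^*$. Write

$$W=r(S^*),\qquad \sigma^*=\sigma(S^*),\qquad x=u^*-p(S^*)+\sigma^*.$$

The final stored index is $Wx^\gamma$. Every assigned device satisfies

$$u_m>u^*-p(S^*)/s\ \ge\ x-\sigma^*. \tag{9}$$

We claim that the assigned devices with $u_m<\sigma^*$ have total reward at most $W$. Let $m^*$ be a member of $S^*$ of largest latency, so that $\sigma^*=p_{m^*}/\Lambda$. There are three cases.

- If $\Lambda=\Delta$, then $u_m\ge p_m\ge p_{m^*}/\Delta=\sigma^*$, so there are no such devices.
- If $\Lambda=1+1/\epsilon$, then (9) and $u^*\ge p(S^*)$ give $u_m>(1-1/s)p(S^*)=p(S^*)/\Lambda\ge\sigma^*$. Again there are none.
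- If $\Lambda=\kappa$, these devices are transmitted without overlap in the last $\sigma^*$ time units. Their total reward is at most $\kappa v_{m^*}\sigma^*=r_{m^*}\le W$.

Number the remaining assigned devices, if any, $1,\dots,n$ in transmission order. They satisfy $u_i\ge\sigma^*$ and (9), so $u_n\ge x/2$. Lemma 1 applied to $\{i\}$ at $u_i$ gives $r_i(u_ie^{-d})^\gamma\le Wx^\gamma$. Therefore

$$r_i\le W(2e^d)^\gamma\,(u_n/u_i)^\gamma. \tag{10}$$

To prove (7), use (10) for $i=n$ and apply Lemma 2 to the other devices. At time left $u_{b_j}$, all members of $S_j$ have arrived and are pending. By (4), the set $S_j$ is admissible at that moment, which lies in the fixed phase. Lemma 1 and (4) give

$$r(S_j)\le W\Bigl(\frac{2x}{\gamma\beta^{q-j}u_n}\Bigr)^\gamma\le W(4/\gamma)^\gamma\beta^{-\gamma(q-j)}.$$

These bounds sum to at most $C_\gamma W$. The phase is thus charged at most $(1+(2e^d)^\gamma+C_\gamma)W$. Completed batches are disjoint, so summing over phases proves (7).

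To prove (8), note that $u_{i+1}\le u_i-p_i\le u_ie^{-d_i}\le u_ie^{-d/2}$. Summing (10) as a geometric series, and then summing over phases, gives the result. □

*Remark 1:* Step 2 of Algorithm 1 can be approximated in polynomial time by the reward rounding of [7]. With $M$ pending devices, guess the member of largest reward $r_{\max}$ and the member of largest latency. Round the rewards down to multiples of $\delta r_{\max}/M$. Dynamic programming then finds, for each rounded total, a set of least latency consistent with the guesses. The best admissible set found has at least $1-\delta$ times the maximum index. Lemma 1 and Proposition 2 lose at most a factor $1/(1-\delta)$.

### B. The Optimal Deterministic Ratio

*Theorem 1 (Deterministic scheduling):* There is an absolute constant $\Lambda_0$ with the following property. If Assumption 1 holds, $\Lambda\ge\Lambda_0$, and $k=\log_\varphi\Lambda$, then

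$$\frac{k}{\ln k}\ \le\ R_{\rm det}\ \le\ \frac{k}{\ln k-3\ln\ln k}. \tag{11}$$

In particular, $R_{\rm det}=(1+o(1))\log_\varphi\Lambda/\ln\ln\Lambda$. The upper bound is attained by a polynomial-time scheduler.

*Proof: Upper bound.* As $\gamma\to0$, we have $(4/\gamma)^\gamma=1+O(\gamma\ln(1/\gamma))$ and $\ln\beta=\ln\varphi-O(\gamma)$. Hence

$$C_\gamma=\frac1{\gamma\ln\varphi}+O\bigl(\ln(1/\gamma)\bigr).$$

Take $\gamma=(\ln k-2\ln\ln k)/\ln\Lambda$, so that $\Lambda^\gamma=k/\ln^2k$. Apply (7) to an optimal schedule with $d=\ln\Lambda$. The resulting ratio is

$$\frac{k}{\ln k-2\ln\ln k}+O\Bigl(\frac{k}{\ln^2k}\Bigr).$$

Using Remark 1 with $\delta=1/k$ adds only $O(1)$. For large $k$, the total is below the right-hand side of (11).

*Lower bound: the instances.* Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Set

$$N=\lfloor\log_\varphi(\Lambda/k)\rfloor,\qquad n=N-2,\qquad R=\lceil k/\ln k\rceil,\qquad T=F_N-1.$$

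Device $0$ has $h_0=p_0=T$ and $r_0=1$. For $i=1,\dots,n$, let

$$h_i=F_{N+1-i}-1,\qquad p_i=F_{N-1-i},\qquad r_i=\min\Bigl\{1,\ \frac{\max\{1,B_{i-1}\}}R\Bigr\},$$

where $B_i=r_1+\dots+r_i$ and $B_0=0$. The rewards $r_1,\dots,r_n$ are nondecreasing and lie in $[1/R,1]$. Let $\mathcal I_i$ be the instance consisting of devices $0,\dots,i$.

Since $F_N\le\Lambda/k$ and $R\le k$, both the latencies and the rates have spread at most $\Lambda$. So every $\mathcal I_i$ satisfies Assumption 1. Also, $\epsilon\le1/(\Lambda-1)$ gives $\epsilon T<1/2$ for large $\Lambda$.

We have $h_i-p_i=h_{i+1}$ for $1\le i<n$, and $h_n=p_n=1$. Devices $1,\dots,i$ can therefore be sent back to back, and

$$\mathrm{OPT}(\mathcal I_i)\ge\max\{1,B_i\}. \tag{12}$$

On the other hand, any two of the devices $1,\dots,i$ have total latency at least

$$p_{i-1}+p_i=h_i+1. \tag{13}$$

Next we show that $B_n\ge R$. Otherwise the cap of $1$ on the rewards is never active, so $B_R=1$ and

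$$B_n=(1+1/R)^{n-R}\ge e^{(n-R)/(R+1)}.$$

But $n=k-O(\ln k)$, while $R+(R+1)\ln R=k-(1+o(1))k\ln\ln k/\ln k$. For large $k$, the displayed expression is thus at least $R$, a contradiction.

*Lower bound: the scheduler's loss.* Run any deterministic scheduler on $\mathcal I_n$. Suppose first that it delivers device $0$. The other devices then receive at most $sT-T<1/2$ units in total, so none is delivered. Hence $\mathrm{ALG}=1$, while $\mathrm{OPT}\ge B_n\ge R$.

Suppose instead that device $0$ is not delivered. Call it *alive* at time left $u$ if it needs at most $su$ further units. It is alive at $h_1=T$. Let $i$ be the largest index for which it is alive at $h_i$, and run the scheduler on $\mathcal I_i$. If $i<n$, this run agrees with the previous one until time left $h_{i+1}$, when device $0$ is no longer alive. If $i=n$, the runs are identical. In both cases device $0$ is not delivered.

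Because device $0$ is alive at $h_i$, it has by then received at least $T-sh_i$ of the $s(T-h_i)$ units available. The other devices have therefore received at most $\epsilon T$. By the deadline they receive at most

$$\epsilon T+sh_i\le h_i+2\epsilon T<h_i+1.$$

By (13), at most one of them is delivered. Together with (12), this gives $\mathrm{ALG}\le r_i\le\mathrm{OPT}(\mathcal I_i)/R$. □

*Remark 2:* The hard instances are subsets of one fixed list of devices. The lower bound therefore holds even if the server knows all latencies and rewards in advance and is only ignorant of which devices will finish computing in time.

The bound also applies to the actual one-round decrease of the training loss. Give the $M$ devices of the list disjoint subnets that cover the model. Let device $m$ have loss $\frac M2\|\boldsymbol w_{(m)}-\boldsymbol w^*_{(m)}\|^2$, where the subscript denotes restriction to its subnet, and let it take one exact gradient step of size $1/M$. Under the coordinate-wise aggregation of [1], delivering device $m$ lowers the average loss by exactly $\frac12\|\boldsymbol w_{(m)}-\boldsymbol w^*_{(m)}\|^2$. This amount can be set equal to $r_m$.

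## IV. Randomized Scheduling via a Random Exponent

Inequality (8) shows that the exponent $\gamma=1/d$ loses only a constant factor on offline devices of depth about $d$. This suggests guessing the depth, as in the classify-and-randomly-select method [8].

*Theorem 2 (Randomized scheduling):* If Assumption 1 holds and $\Lambda\ge8^8$, then

$$\tfrac15\log_8\log_8\Lambda\ \le\ R_{\rm rand}\ \le\ 26\,\lceil\log_2\ln\Lambda\rceil. \tag{14}$$

*Proof: Upper bound.* Let $J=\lceil\log_2\ln\Lambda\rceil$. Draw $j$ uniformly from $\{1,\dots,J\}$ and run Algorithm 1 with $\gamma=2^{-j}$.

Partition an optimal schedule into the set $O_1$ of devices of depth at most $2$, and the sets $O_j$ of devices with depth in $(2^{j-1},2^j]$ for $2\le j\le J$. For $O_1$, the factor in (7) with $d=2$ and $\gamma=1/2$ is $2+\sqrt2\,e+C_{1/2}<26$. For $j\ge2$, the factor in (8) with $d=2^j$ and $\gamma=2^{-j}$ is at most $2+2^{1/4}e/(1-e^{-1/2})<11$. Therefore

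$$\mathrm{OPT}\le26\sum_{j=1}^J\mathrm{ALG}_{2^{-j}}=26J\,\mathbb E[\mathrm{ALG}].$$

*Lower bound: a random instance.* Let $g=\lfloor\log_8\log_8\Lambda\rfloor\ge1$, $K=8^g$ and $N=2^g$. Then $8^K\le\Lambda$. For $0\le t\le K$, put $H_t=4^{K-t}$, and let $T=H_0$.

Draw independent gaps $G_1,\dots,G_N$ from $\{1,4,\dots,4^g\}$ with $\Pr(G_n\ge4^j)=2^{-j}$ for $0\le j\le g$. Summing tails gives

$$\mathbb E\sqrt{G_n}=1+\frac g2,\qquad \mathbb E\min\{G_n,4^j\}=1+\frac32(2^j-1)\le\frac32\,2^j. \tag{15}$$

Let $t_1=0$ and $t_{n+1}=t_n+G_n$. For every $n\le N$ and every *span* $\ell\in\{1,4,\dots,4^g\}$, a device $(t_n,\ell)$ arrives at time left $H_{t_n}$. Its latency is $H_{t_n}-H_{t_n+\ell}$ and its reward is $\sqrt\ell$. These are well defined because $t_n+\ell\le N4^g=K$.

The latencies lie in $[3,4^K]$, and the rates have spread at most $2^g4^K\le8^K$. So Assumption 1 holds. In addition, $\epsilon T\le4^K/(8^K-1)<1/2$.

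The devices $(t_n,G_n)$ can be sent back to back. By (15),

$$\mathbb E[\mathrm{OPT}]\ge N(g+2)/2. \tag{16}$$

*Lower bound: the scheduler's reward.* Let *slot* $i$ be the period in which the time left lies in $(H_{i+1},H_i]$. Its capacity is $3sH_{i+1}$. A device *holds* a slot if it receives more than half of that capacity. Each slot has at most one holder.

Suppose device $(t,\ell)$ is delivered, and let $t\le i<t+\ell$. The capacity after its arrival that is not spent on it is at most

$$sH_t-(H_t-H_{t+\ell})=H_{t+\ell}+\epsilon H_t<\tfrac32H_{i+1}.$$

So it holds every such slot $i$.

Let $\ell_n$ be the span of the holder of slot $t_n$, with $\ell_n=1$ if there is no holder. No device arrives in the interior of this slot. Hence $\ell_n$ is determined by $G_1,\dots,G_{n-1}$ and the scheduler's random choices, and is independent of $G_n$.

For a delivered device $(t_a,\ell)$, let $b\le N$ be the largest index with $t_b<t_a+\ell$. The device holds slots $t_a,\dots,t_b$. If $b<N$, then $G_a+\dots+G_b\ge\ell$, and so

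$$\sqrt\ell\le\sum_{n=a}^b\frac{\min\{G_n,\ell\}}{\sqrt\ell}.$$

At most one delivered device has $b=N$, and its reward is at most $2^g=N$. Distinct devices hold distinct slots. Thus, by (15),

$$\mathbb E[\mathrm{ALG}]\le N+\sum_{n=1}^N\mathbb E\,\frac{\min\{G_n,\ell_n\}}{\sqrt{\ell_n}}\le\frac52N.$$

Comparing with (16) shows that the competitive ratio is at least $(g+2)/5$. □

## V. Matching the Offline Optimum With a Faster Link

Theorem 1 covers speeds close to $1$. We now ask which constant speed removes the loss altogether. A scheduler is *non-preemptive* if every upload, once started, runs alone at full speed until it finishes.

*Theorem 3 (Speed thresholds):* Let latencies and rewards be unrestricted, and consider deterministic schedulers.

1. If $s\ge4$, some non-preemptive scheduler has $\mathrm{ALG}\ge\mathrm{OPT}$ on every instance.
2. If $s<4$, no non-preemptive scheduler has a finite competitive ratio.
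3. If $s<2$, no scheduler has $\mathrm{ALG}\ge\mathrm{OPT}$ on every instance.

*Proof of 1):* We use doubling [9]. For $i\ge0$, let group $i$ consist of the devices with $T2^{-i-1}<h_m\le T2^{-i}$. At time left $T2^{-i-1}$, transmit a maximum-reward subset of group $i$ with total latency at most $T2^{-i}$. This takes at most $T2^{-i-2}$ time, so it ends by the time group $i+1$ is due. The devices of group $i$ in an optimal schedule have total latency at most $T2^{-i}$. Hence the scheduler earns at least as much from every group.

*Proof of 2):* Suppose a scheduler has ratio $R<\infty$. Choose $\delta>0$ with $c=(1-\delta)/s>1/4$, and let $x_0=T$. Device $i\ge1$ has $h_i=p_i=(1-\delta)x_{i-1}$, and its reward exceeds $R$ times the total reward of the earlier devices. If nothing else arrives, the scheduler must deliver it. Let $x_i>0$ be the time left when its upload starts. This defines device $i+1$, which arrives only after that start.

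Device $i+1$ cannot start before device $i$ finishes, so $x_{i+1}\le x_i-cx_{i-1}$. The ratios $\rho_i=x_i/x_{i-1}\in(0,1)$ then satisfy

$$\rho_{i+1}\le1-c/\rho_i\le\rho_i-(c-1/4),$$

where we used $\rho^2-\rho+c\ge c-1/4$. This is impossible for all $i$.

*Proof of 3):* Suppose such a scheduler exists, and put $\delta=2-s\in(0,1]$. We release devices in stages. Stage $i$ starts at time left $x_i$, with $x_1=T$, and uses the step $\eta_i=\delta x_i/4$.

At the start of the stage, a *large* device $L_i$ of latency $x_i$ arrives. *Small* devices of latency $\eta_i$ arrive at elapsed times $0,\eta_i,2\eta_i,\dots$ until the stage ends. Each small device has reward exceeding the total reward of all earlier stages. The reward of $L_i$ exceeds that total plus the reward of $\lceil4/\delta\rceil$ small devices of stage $i$.

Let $z(t)$ be the service received by $L_i$ in the first $t$ time units of the stage, and let $y(t)=z(t)-(s-1)t$. The stage ends at the first multiple $t_i$ of $\eta_i$ with $y(t_i)\ge2\eta_i$. No small device of stage $i$ arrives at that moment.

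The instance could end at any time, and $L_i$ outweighs all other released devices together. So $L_i$ must remain deliverable throughout the stage. This means $z(t)\ge x_i-s(x_i-t)$, or equivalently $y(t)\ge t-x_i+4\eta_i$. The stage therefore ends with $t_i<x_i-\eta_i$. Also, $y(0)=0$ and $y$ grows at rate at most $1$. Hence

$$2\eta_i\le y(t_i)<3\eta_i,\qquad 0<x_{i+1}=x_i-t_i\le(1-\delta/2)x_i. \tag{17}$$

Let $Q_i$ be the total reward of the small devices of stages before $i$. Consider the sets of devices from those stages with reward at least $Q_i$. Let $D_i$ be the least service that such a set still needs at time left $x_i$.

If the instance ends with $L_i$, the offline schedule can deliver all earlier small devices and $L_i$. The scheduler must then deliver $L_i$ and one of these sets, so

$$D_i\le(s-1)x_i. \tag{18}$$

At the end of stage $i$, by (17), the service still needed by $L_i$ is

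$$x_i-y(t_i)-(s-1)t_i>(1-\delta)x_i-(s-1)t_i=(s-1)x_{i+1}.$$

By (18), a set attaining $D_{i+1}$ cannot contain $L_i$. By the choice of rewards, it must then contain every small device of stage $i$, together with earlier devices of reward at least $Q_i$. Counted from the start of stage $i$, this set needed at least $t_i+D_i$ units. It received at most $st_i-z(t_i)$ during the stage. Thus

$$D_{i+1}\ge D_i+y(t_i)\ge D_i+\delta x_i/2.$$

It follows that $D_i\ge\delta T/2$ for all $i\ge2$. Since $x_i\to0$ by (17), this contradicts (18) after finitely many stages. □

## VI. Related Work

*Device Scheduling in FL:* FedCS [10] selects clients so that their updates fit within a round deadline, and Oort [11] ranks clients by statistical utility and speed. The formulation studied here, with rewards reported after computation and preemptive uploads, is that of [1].

*Online Throughput Maximization:* For arbitrary deadlines, Baruah et al. [2] and Koren and Shasha [3] determined the ratio $(1+\sqrt\kappa)^2$. For integer lengths at most $\Delta$, Ting [4] proved a lower bound of $\Delta/(2\ln\Delta)-1$. Dürr, Jeż, and Thang [5] improved it asymptotically to $\Delta/\ln\Delta$ and gave an upper bound of $(3+o(1))\Delta/\ln\Delta$.

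These two works are the closest to Theorem 1, and we borrow two ideas from them. One is to set a long urgent job against a stream of short jobs with slowly growing rewards. The other is the exponentially discounted priority of [5], charged to the next completion. The index (2) is a discount of this kind on the scale of the logarithm of the time left. What the common deadline requires in addition is the ranking of batches, the decomposition in Lemma 2, and its Fibonacci counterpart in the lower bound.

For tight jobs of length at most $\Delta$, Canetti and Irani [12] proved randomized bounds of $O(\log\Delta)$ and $\Omega(\sqrt{\log\Delta/\log\log\Delta})$. The lower bound of Theorem 2 places a random instance of such an interval problem on the logarithmic time scale. Recent work treats restarts and revocation for structured weights [13] and jobs of equal slack [14]. The golden ratio also appears in removable online knapsack [15], but there it is the competitive ratio itself rather than the base of a logarithm.

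*Resource Augmentation:* Kalyanasundaram and Pruhs [6] showed that any fixed speed above $1$ gives a finite ratio for arbitrary deadlines. Chrobak et al. [16] showed that no constant speed gives ratio $1$ in that setting. Theorem 3 shows that a common deadline removes this obstruction. Its first two parts use the standard doubling argument and its recurrence [9].

## VII. Conclusion and Future Work

For one round with additive rewards and known finite $\Lambda$, we determined the optimal deterministic competitive ratio up to a factor $1+o(1)$, and the optimal randomized ratio up to a constant factor. Batch scheduling improves exponentially on scheduling by reward earning rate, and the lower bounds show how much loss is unavoidable.

Several questions remain. The least speed at which a deterministic preemptive scheduler always matches the offline optimum lies between $2$ and $4$, and we have not determined it. We have also not determined the leading constant in Theorem 2, or the optimal ratios when $\Lambda$ is unknown. Finally, our results concern a single round. Their effect on convergence over many rounds, where rewards depend on earlier decisions, is open.
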